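\documentclass[runningheads]{llncs}

\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{algorithm}
\usepackage[noend]{algorithmic}

\newcommand{\dom}{\mathrm{dom}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\ALG}{\mathrm{ALG}}

\begin{document}
\title{A Short Proof for Streaming Adaptive Submodular Maximization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
In stream-based adaptive submodular maximization, items arrive in an adversarial order, each must be accepted or rejected on arrival, and only accepted items reveal their states. Tang and Yuan showed that threshold policies achieve constant approximation ratios for this problem when the utility is semi-policywise submodular. We give a short, self-contained proof of their two main theorems, for the same policies and under the same assumptions. Both follow by averaging one inequality that holds on every run. With a different mixing probability, the same inequality raises their knapsack ratio from $\frac{1-1/e}{16}$ to $\frac{1-1/e}{12}$.
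\end{abstract}

\section{Introduction}
Adaptive submodularity \cite{GK} describes diminishing returns for a decision maker who learns the state of each item after selecting it. In the usual pool-based model, every item is available at all times. Tang and Yuan \cite{TY} study the harder model in which each item is offered only once, in an order fixed by an adversary. Their policies accept an item when its marginal utility per unit cost reaches a threshold. The threshold is set from an estimate that lies between $\alpha$ and $\beta$ times the pool-based optimum. For utilities that are also semi-policywise submodular, they prove approximation ratios of $\min\{\frac{\alpha}{4},\frac{2-\beta}{4}\}$ for a cardinality constraint and $\min\{\frac{\alpha}{8},\frac{2-\beta}{8}\}$ for a knapsack constraint.

To our knowledge, theirs is the only earlier proof of these results. It treats the two constraints separately. Each time, it decomposes the expected utility over classes of runs and gives two arguments, according to whether the budget is exhausted with probability at least $1/2$. The knapsack proof also needs an auxiliary policy that overspends, a proposition comparing that policy with the real one, and a fractional knapsack bound adapted from \cite{GKK}.

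In this paper, we remove all of these steps. We keep the comparison from \cite{TY}, which asks how much the optimal policy could still add once the threshold policy has finished. Our observation is that a single linear function of the budget spent bounds this amount on \emph{every} run; see inequality (\ref{eq:key}). Taking its expectation proves both theorems, and the probability of exhausting the budget never appears. The only tool is a telescoping identity, which we also prove.

\section{Related Work}
\paragraph{Stream-based submodular optimization}
The threshold rule comes from \textsf{SieveStreaming} \cite{BMKK}, as does the distinction between runs that fill the budget and runs that do not. For density thresholds under a knapsack constraint in the non-adaptive setting, see \cite{HKY}. Fujii and Kashima \cite{FK} treat adaptive selection from a randomly ordered stream. The model, the policies and the two theorems considered here are due to \cite{TY}. Our references to its numbered statements concern the arXiv version.

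\paragraph{Adaptive submodular maximization}
Golovin and Krause \cite{GK} introduced the framework. Expanding the gain of a policy into item marginals (Lemma \ref{lem:tel}) and running one policy after another (inequality (\ref{eq:mono})) are standard devices from their work. Charging the first item that does not fit to the best singleton is also standard, and it is done run by run in \cite{TYpartial}.

\paragraph{Prophet inequalities}
Our way of combining these ingredients is inspired by the threshold proof of the prophet inequality \cite{SC} and its posted-price form \cite{FGL}. There, revenue when an item sells is balanced against buyer surplus when it does not, so that the probability of a sale cancels. We use no result from these works, and we do not assume independence.

\section{Preliminaries}
\subsection{Items}
Let $E$ be a set of $n$ items and $O$ a finite set of states. A random \emph{realization} $\Phi:E\to O$ is drawn from a known prior, which may correlate the items arbitrarily. A \emph{partial realization} $\psi$ assigns states to a subset $\dom(\psi)$ of $E$. We write $\Phi\sim\psi$ if $\Phi$ extends $\psi$, and $\psi\subseteq\psi'$ if $\psi'$ extends $\psi$. Only partial realizations of positive probability are considered.

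Selecting $S\subseteq E$ yields utility $f(S,\Phi)\geq0$ and costs $c(S)=\sum_{e\in S}c(e)$. The budget is $B>0$. Items costing more than $B$ cannot be used, so we assume $0\leq c(e)\leq B$. \emph{Uniform cost} means that every item costs $1$ and $B$ is an integer. Let $f(e)=\mathbb{E}[f(\{e\},\Phi)]$, and let $e^*$ maximize $f(e)$.

\subsection{Policies}
A \emph{pool-based} policy $\pi$ repeatedly selects an item and observes its state, using its observations to decide what to select next and when to stop. Let $E(\pi,\Phi)$ be the set it selects, and let $f_{avg}(\pi)=\mathbb{E}[f(E(\pi,\Phi),\Phi)]$. The policy is \emph{feasible} if $c(E(\pi,\Phi))\leq B$ always holds. Let $\pi^*$ be an optimal feasible pool-based policy, and put $\OPT=f_{avg}(\pi^*)$.

A \emph{stream-based} policy meets the items in an order $\sigma$ and decides on each one irrevocably. We fix an arbitrary $\sigma$ throughout, so a stream-based policy is a particular pool-based policy.

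A randomized policy is a mixture of deterministic ones, so we may take $\pi^*$ to be deterministic. Apart from the coin toss in Theorem \ref{thm:knap}, all policies below are deterministic. In particular, if $\psi$ is a possible final observation of a policy, then it is the final observation exactly when $\Phi\sim\psi$.

\subsection{Problem Formulation and Additional Notations}
We seek a feasible stream-based policy that earns a constant fraction of $\OPT$ for every $\sigma$. The conditional marginal utilities of an item and of a policy are
\begin{align*}
\Delta(e\mid\psi)&=\mathbb{E}[f(\dom(\psi)\cup\{e\},\Phi)-f(\dom(\psi),\Phi)\mid\Phi\sim\psi],\\
\Delta(\pi\mid\psi)&=\mathbb{E}[f(\dom(\psi)\cup E(\pi,\Phi),\Phi)-f(\dom(\psi),\Phi)\mid\Phi\sim\psi],
\end{align*}
where $\pi$ is run from scratch.\footnote{This is the standard definition \cite{GK}. The union with $\dom(\psi)$ is missing from the display in Definition 4 of \cite{TY}, but the proofs there use the form given here.} As in \cite{TY}, we assume that $f$ has the following three properties.

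\begin{definition}[Adaptive Monotonicity and Submodularity \cite{GK}]
The function $f$ is adaptive monotone if $\Delta(e\mid\psi)\geq0$ whenever $e\notin\dom(\psi)$. It is adaptive submodular if $\Delta(e\mid\psi)\geq\Delta(e\mid\psi')$ whenever $\psi\subseteq\psi'$ and $e\notin\dom(\psi')$.
\end{definition}

\begin{definition}[Semi-Policywise Submodularity \cite{TY}]
The function $f$ is semi-policywise submodular if $\Delta(\pi\mid\psi)\leq\OPT$ for every partial realization $\psi$ and every feasible pool-based policy $\pi$.
\end{definition}

\section{Uniform and Nonuniform Cost}
\subsection{Algorithm Design}
We are given a value $v$ with $\alpha\,\OPT\leq v\leq\beta\,\OPT$, where $\alpha\in[0,1]$ and $\beta\in[1,2]$. Set $\tau=\frac{v}{2B}$. Algorithm \ref{alg:1} is the policy called $\pi^k$ in \cite{TY}. Under uniform cost, it selects the items that pass the test until it has $B$ of them, so it also coincides with the policy called $\pi^c$ there. We write $\ALG=f_{avg}(\pi^\tau)$.

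\begin{algorithm}[hptb]
\caption{Threshold Policy $\pi^\tau$ \cite{TY}}
\label{alg:1}
\begin{algorithmic}[1]
\STATE $S\leftarrow\emptyset$; $\Psi\leftarrow\emptyset$
\FOR{$e=\sigma(1),\dots,\sigma(n)$}
\IF{$\Delta(e\mid\Psi)\geq\tau c(e)$}
\IF{$c(S)+c(e)>B$}
\STATE break
\ENDIF
\STATE $S\leftarrow S\cup\{e\}$; $\Psi\leftarrow\Psi\cup\{(e,\Phi(e))\}$
\ENDIF
\ENDFOR
\RETURN $S$
\end{algorithmic}
\end{algorithm}

\subsection{Performance Analysis}
We begin with the telescoping identity.

\begin{lemma}
\label{lem:tel}
Fix a policy $\pi$ and a partial realization $\psi$. When $\pi$ selects an item $e\notin\dom(\psi)$, let $\psi_e$ consist of $\psi$ together with everything $\pi$ observed before selecting $e$. Then
\[
\Delta(\pi\mid\psi)=\mathbb{E}\Big[\sum_{e\in E(\pi,\Phi)\setminus\dom(\psi)}\Delta(e\mid\psi_e)\ \Big|\ \Phi\sim\psi\Big].
\]
\end{lemma}

\emph{Proof:} Condition on $\Phi\sim\psi$. The gain of $\pi$ is the sum, over its new items $e$, of the increments $f(\dom(\psi_e)\cup\{e\},\Phi)-f(\dom(\psi_e),\Phi)$. Fix $e$ and a possible value $\psi'$ of $\psi_e$. The event that $e$ is selected with $\psi_e=\psi'$ is exactly $\{\Phi\sim\psi'\}$, because until that selection $\pi$ sees only states recorded in $\psi'$. Given this event, the increment of $e$ therefore has mean $\Delta(e\mid\psi')$. Summing over $e$ and $\psi'$ gives the identity. $\Box$

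\medskip
Put $\delta=\frac12\min\{\alpha,2-\beta\}\,\OPT$. The assumption on $v=2\tau B$ gives
\begin{equation}
\delta\leq\tau B\leq\OPT-\delta. \label{eq:delta}
\end{equation}
The next lemma contains both main theorems.

\begin{lemma}
\label{lem:main}
We have $2\ALG+m\geq\delta$ with $m=f(e^*)$. Under uniform cost, the same holds with $m=0$.
\end{lemma}

\emph{Proof:} Let $S$ and $\Psi$ be the final selection and observation of $\pi^\tau$. We claim that on every run,
\begin{equation}
\Delta(\pi^*\mid\Psi)\leq\OPT-\delta+\tau c(S)+m. \label{eq:key}
\end{equation}

If the run does not break, then every $e\notin S$ failed the test on arrival. By adaptive submodularity, its marginal utility is still below $\tau c(e)$ on every extension of $\Psi$ that omits $e$. Since $\pi^*$ spends at most $B$, Lemma \ref{lem:tel} and (\ref{eq:delta}) give $\Delta(\pi^*\mid\Psi)\leq\tau B\leq\OPT-\delta$, which implies (\ref{eq:key}).

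If the run breaks at $e$, then $\tau c(S)+m\geq\tau B\geq\delta$. Indeed, under uniform cost $c(S)=B$. In general, $c(S)+c(e)>B$ and $\tau c(e)\leq\Delta(e\mid\Psi)\leq\Delta(e\mid\emptyset)\leq f(e^*)$. So the right side of (\ref{eq:key}) is at least $\OPT$, and semi-policywise submodularity gives (\ref{eq:key}).

It remains to take expectations. Every item selected by $\pi^\tau$ passed the test, so Lemma \ref{lem:tel} gives $\tau\,\mathbb{E}[c(S)]\leq\Delta(\pi^\tau\mid\emptyset)\leq\ALG$. Hence (\ref{eq:key}) yields
\begin{equation}
\mathbb{E}[\Delta(\pi^*\mid\Psi)]\leq\OPT-\delta+\ALG+m. \label{eq:avg}
\end{equation}
Let $\Psi^*$ be the final observation of $\pi^*$. Then
\begin{equation}
\ALG+\mathbb{E}[\Delta(\pi^*\mid\Psi)]=\OPT+\mathbb{E}[\Delta(\pi^\tau\mid\Psi^*)]\geq\OPT. \label{eq:mono}
\end{equation}
The equality holds because both of its sides equal $\mathbb{E}[f(S\cup E(\pi^*,\Phi),\Phi)]$. The inequality follows from Lemma \ref{lem:tel} and adaptive monotonicity. Substituting (\ref{eq:avg}) into (\ref{eq:mono}) gives $2\ALG+m\geq\delta$. $\Box$

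\medskip
Theorem \ref{thm:card} and the first assertion of Theorem \ref{thm:knap} are Theorems 1 and 2 of \cite{TY}.

\begin{theorem}
\label{thm:card}
Under uniform cost, $f_{avg}(\pi^\tau)\geq\min\{\frac{\alpha}{4},\frac{2-\beta}{4}\}f_{avg}(\pi^*)$ for every arrival order $\sigma$.
\end{theorem}

\emph{Proof:} Lemma \ref{lem:main} with $m=0$ gives $\ALG\geq\delta/2$. $\Box$

\begin{theorem}
\label{thm:knap}
For arbitrary costs and every arrival order $\sigma$, running $\pi^\tau$ with probability $1/2$ and otherwise selecting only $e^*$ has expected utility at least $\min\{\frac{\alpha}{8},\frac{2-\beta}{8}\}f_{avg}(\pi^*)$. If $\pi^\tau$ is run with probability $2/3$ instead, the expected utility is at least $\min\{\frac{\alpha}{6},\frac{2-\beta}{6}\}f_{avg}(\pi^*)$.
\end{theorem}

\emph{Proof:} Apply Lemma \ref{lem:main} with $m=f(e^*)$. The first mixture earns $(\ALG+m)/2\geq(2\ALG+m)/4\geq\delta/4$. The second earns $(2\ALG+m)/3\geq\delta/3$. $\Box$

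\subsection{Offline Estimation of $f_{avg}(\pi^*)$}
The theorems take $v$ as given. To obtain numerical ratios, we choose $v$ as in \cite{TY}, using two known offline guarantees for adaptive monotone and adaptive submodular functions.

Under uniform cost, the pool-based policy that selects an item of largest marginal utility $B$ times earns at least $(1-1/e)\OPT$ \cite{GK}. Taking $v$ to be its expected utility gives $\alpha=1-1/e$ and $\beta=1$. Theorem \ref{thm:card} then yields the ratio $\frac{1-1/e}{4}$.

For arbitrary costs, consider the pool-based policy that repeatedly selects an item of largest marginal utility per unit cost, and stops when that item does not fit. The larger of its expected utility and $f(e^*)$ is at least $\frac{1-1/e}{2}\OPT$ \cite{YT}. Taking this as $v$ gives $\alpha=\frac{1-1/e}{2}$ and $\beta=1$. Theorem \ref{thm:knap} then yields $\frac{1-1/e}{16}$ for the equal mixture of \cite{TY}, and $\frac{1-1/e}{12}$ for the second mixture.

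\section{Appendix}
\subsection{Two Intermediate Statements of Tang and Yuan}
Nothing above depends on this appendix. It explains why we do not recover Lemma 1 of \cite{TY}, which asserts that $\max\{f(e^*),\ALG\}\geq\delta/2$ for arbitrary costs. That lemma rests on their Proposition 1, which bounds the utility of the overspending policy by $\max\{f(e^*),\ALG\}$. The argument given for the proposition proves the bound $f(e^*)+\ALG$, and this is enough for their Theorem 2. With the maximum, both intermediate statements fail, as the following example shows.

Let the items succeed or fail independently. The utility is $1$ if some selected item succeeds, and $0$ otherwise. The marginal utility of an item equals its success probability until a success is observed, and is $0$ afterwards. Thus $f$ is adaptive monotone and adaptive submodular. If $\psi$ contains a success, then $\Delta(\pi\mid\psi)=0$. Otherwise, $\Delta(\pi\mid\psi)$ is the utility of the policy that imitates $\pi$ but treats the items of $\dom(\psi)$ as failures without selecting them. This policy is feasible whenever $\pi$ is, so $f$ is semi-policywise submodular.

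Take $B=100$. The first three arrivals have costs $26$, $26$, $49$ and success probabilities $0.13$, $0.13$, $0.245$. Twenty more items each have cost $5$ and success probability $0.2$, so $1\geq\OPT\geq1-0.8^{20}>0.98$. Let $v=\OPT$ and $\alpha=\beta=1$. Then $\tau\leq1/200$, so each of the first three items passes the test unless a success has already occurred. If the first two fail, the policy breaks at the third. Hence $\ALG=1-0.87^2=0.2431$, and
\[
\max\{f(e^*),\ALG\}=0.245<\OPT/4=\delta/2.
\]
The overspending policy also takes the third item and earns $1-0.87^2\cdot0.755>0.42$, which exceeds this maximum.

\end{document}
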